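# Walking Boundedly, and Seldom Lazily, for Online Discrepancy Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online vector balancing against an oblivious adversary, with inputs in the Euclidean unit ball and coefficients in $\{-1,0,+1\}$. The Metropolis-adjusted logistic walk (Anonymous, 2026) has $O(\sqrt{\log T})$ prefix discrepancy with high probability, at the price of a constant fraction of zeros. The walk of Smirnov & Vershynin (2026) has discrepancy $O(1/\eta)$ when the expected fraction of zeros is $\eta$. We give a linear-time walk that outputs zero with probability at most $\eta$ at each step and has discrepancy at most $3\sqrt{\log_2(8/\eta)}+6$ with probability one, in every dimension and at every horizon. With matching lower bounds, this determines the optimal discrepancy for $T$ vectors, at most $k\le T/2$ zeros and failure probability $\delta$:
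$$\Theta\Big(\sqrt{\min\big\{T,\ \log\tfrac{T}{(k+1)\delta}\big\}}\Big).$$
The known optimal bound for full signings is the case $k=0$. We also show that, for every norm and every family of vectors, offline colorings of half the vectors yield an online walk with zero rate $\eta$ at a loss of only $O(\sqrt{\log(1/\eta)})$. Finally, we prove that the unadjusted logistic walk, which was proposed as a candidate optimal algorithm, can be forced to discrepancy $\Omega(\sqrt T)$.

## 1 Introduction

In online discrepancy minimization, vectors $v_1,v_2,\dots\in\mathbb R^d$ with $\|v_t\|_2\le1$ are presented in order, and each receives a coefficient $\varepsilon_t$ before the next is shown. The adversary is oblivious: it commits to the whole sequence without seeing the algorithm's random choices. We want all prefix sums $w_t=\sum_{s\le t}\varepsilon_sv_s$ to be small in $\ell_\infty$. Coefficients lie in $\{-1,0,+1\}$, and a step with $\varepsilon_t=0$ is called *lazy*.

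Balancing games go back to Spencer (1977), and Banaszczyk (2012) proved an offline $O(\sqrt{\log T})$ prefix bound. Guo et al. (2026) recently proved the Komlós conjecture, and Karingula & Lovett (2026) simplified the proof. These two results are offline and control only the final sum.

In the oblivious online model, Alweiss et al. (2021) obtained logarithmic discrepancy in linear time. Liu et al. (2022) reached $O(\sqrt{\log T})$ with a Gaussian-preserving walk that is lazy on a few percent of the steps. Kulkarni et al. (2024) achieved the same order with full signs and proved it optimal for full signs. Aden-Ali (2026) attained it in linear time by coupling three Metropolis walks.

Our starting point is Theorem 1.1 of Anonymous (2026). Their Metropolis-adjusted logistic walk has discrepancy $O(\beta\sqrt{\log(T/\delta)})$ with probability $1-\delta$, and their bound on its lazy rate decays polynomially in the parameter $\beta$.

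The closest earlier walks have compactly supported stationary laws. Smirnov & Vershynin (2026) obtain discrepancy $\pi/\eta$ at lazy rate $\eta$, and this order is optimal in their model, where the signs are imposed at random. Passing the discarded vectors to fresh copies of their walk gives $O(\log(1/\eta))$ in our model. Altschuler & Tikhomirov (2026) combine a compact product density with Aden-Ali's coupling to obtain full signings for online Beck–Fiala, with a failure bound proportional to $T$.

We work in this last framework, with two changes. We extend the coupling so that an unbalanced state costs at most one lazy step and the walk can continue indefinitely. We also use a density that is exactly Gaussian except within unit distance of the boundary. This gives $O(\sqrt{\log(1/\eta)})$.

**Algorithm 1** TaperedTripletWalk$(\eta)$

1. Set $L=\sqrt{\log_2(8/\eta)}$ and $\psi(s)=\min\{1,(L+2-|s|)_+\}$. Let $\rho$ be the probability density proportional to $2^{-s^2}\psi(s)^2$, and let $f(x)=\prod_{i=1}^d\rho(x_i)$.
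2. Draw $x_0^1,x_0^2,x_0^3$, each with density $f$, whose sum is zero (Lemma 2.4).
3. For $t=1,2,\dots$:
   - For $j=1,2,3$, set $a_j^\pm=\min\{1,f(x^j_{t-1}\pm v_t)/f(x^j_{t-1})\}$ and draw a fresh uniform $U_j\in[0,1]$.
   - Let $A_j\subseteq\{-1,+1\}$ contain $+1$ iff $U_j<a_j^+$, and contain $-1$ iff $U_j>1-a_j^-$.
   - Draw $(\xi_1,\xi_2,\xi_3)$ from Lemma 2.1 applied to $(A_1,A_2,A_3)$.
   - Set $x_t^j=x_{t-1}^j+\xi_jv_t$ and output $\varepsilon_t=\xi_1+\xi_2+\xi_3$.

**Theorem 1.1.** *Let $\eta\in(0,1)$. On every finite or infinite oblivious sequence with $\|v_t\|_2\le1$, Algorithm 1 outputs $\varepsilon_t\in\{-1,0,1\}$ such that*

1. *with probability one, $\|w_t\|_\infty\le3\sqrt{\log_2(8/\eta)}+6$ for all $t$;*
2. *$\Pr[\varepsilon_t=0]\le\eta\|v_t\|_2^2$ for each $t$;*
3. *each $w_t$ is $2.55$-subgaussian.*

*Initialization takes $O(d)$ expected operations, and step $t$ takes $O(1+|\operatorname{supp}v_t|)$ operations.*

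Say that a run *succeeds* if it has at most $k$ lazy steps and $\max_{t\le T}\|w_t\|_\infty\le K$. Let $K_d(T,k,\delta)$ be the infimum of those $K$ for which some online algorithm, knowing all parameters, succeeds with probability at least $1-\delta$ on every oblivious sequence of length $T$.

**Theorem 1.2.** *For integers $d\ge2$, $T\ge1$, $0\le k\le T/2$, and for $0<\delta\le1/3$,*
$$K_d(T,k,\delta)=\Theta\Big(\sqrt{\min\big\{T,\ \log\tfrac{T}{(k+1)\delta}\big\}}\Big),$$
*with absolute implied constants.*

The upper bound holds well beyond Euclidean inputs and the $\ell_\infty$ norm.

**Theorem 1.3.** *Let $\|\cdot\|$ be a norm on $\mathbb R^d$, let $\mathcal V\subseteq\mathbb R^d$, and let $M>0$. Suppose that every finite sequence from $\mathcal V$ admits, offline, coefficients in $\{-1,0,1\}$, at least half of them nonzero, whose prefix sums all have norm at most $M$. Then for each $\eta\in(0,1/2]$ there is an online algorithm such that, on every oblivious sequence from $\mathcal V$,*
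$$\sup_t\|w_t\|\le CM\sqrt{\log(1/\eta)}\ \text{ almost surely},\qquad \Pr[\varepsilon_t=0]\le\eta\ \text{ for each }t.$$
*Here $C$ is an absolute constant.*

Taking $\eta=\delta/T$ gives, with probability $1-\delta$, an online full signing of discrepancy $O(M\sqrt{\log(T/\delta)})$. The usual iteration of partial colorings is offline and gives $O(M\log T)$. Theorem 1.3 makes no claim about running time.

The three theorems are proved in Sections 2, 3 and 4.

## 2 Analysis

### 2.1 Preliminaries

We write $a_+=\max\{a,0\}$ and $\operatorname{sigmoid}(a)=1/(1+e^{-a})$. A centered random vector $x$ is $\sigma$-subgaussian if $\mathbb Ee^{\langle u,x\rangle}\le e^{\sigma^2\|u\|_2^2/2}$ for all $u$. Operation counts assume real arithmetic, elementary functions, and uniform and Gaussian samples at unit cost.

The *defect* of a probability density $f$ in direction $v$ is
$$D_f(v)=\int\big(f(x)-f(x+v)-f(x-v)\big)_+\,dx.$$

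### 2.2 From three lazy walks to one sign

The first lemma is a version of the coupling of Aden-Ali (2026, Lemma 6) that needs no balance assumption.

**Lemma 2.1.** *For any $A_1,A_2,A_3\subseteq\{-1,+1\}$ there is a random $\xi\in\{-1,0,1\}^3$ with*
$$\Pr[\xi_j=s]=\tfrac13\mathbf 1[s\in A_j]\qquad(j\in\{1,2,3\},\ s=\pm1).$$
*Its coordinate sum lies in $\{-1,0,1\}$, and is never zero if all three sets are nonempty.*

*Proof.* If some set is empty, take a uniformly random permutation $(s_1,s_2,s_3)$ of $(1,-1,0)$ and put $\xi_j=s_j\mathbf 1[s_j\in A_j]$.

Otherwise, reorder so that the first $b$ sets have two elements and $A_j=\{s_j\}$ for $j>b$. We build a list of rows, starting with the following $b$ rows:

- $b=0$: none;
- $b=1$: $(-s_2,s_2,s_3)$;
- $b=2$: $(1,-1,s_3)$ and $(-1,1,s_3)$;
- $b=3$: $(1,-1,1)$, $(-1,1,1)$ and $(1,-1,-1)$.

There are $3+b$ pairs $(j,s)$ with $s\in A_j$. For each pair, $s$ appears at most twice in column $j$. Append rows $se_j$ until it appears exactly twice. This adds $2(3+b)-3b=6-b$ rows in total. We now have six rows, each with sum $\pm1$. Let $\xi$ be a uniformly random row. ∎

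**Lemma 2.2.** *Run step 3 of Algorithm 1 with an arbitrary probability density $f$, from possibly dependent initial states that each have density $f$. For every oblivious input, each $x_t^j$ has density $f$,*
$$w_t=\sum_{j=1}^3(x_t^j-x_0^j),\qquad\text{and}\qquad\Pr[\varepsilon_t=0]\le3D_f(v_t).$$

*Proof.* Given the past, walk $j$ moves by $\pm v_t$ with probability $a_j^\pm/3$, which depends only on its own state. Under $f$, the probability flow between $x$ and $x+v_t$ equals $\frac13\min\{f(x),f(x+v_t)\}$ in both directions. Hence $f$ is preserved. The formula for $w_t$ follows from the updates.

A zero output requires some $A_j$ to be empty. Given $x_{t-1}^j=x$, this has probability $(1-a_j^+-a_j^-)_+$. Moreover,
$$f(x)(1-a_j^+-a_j^-)_+=\big(f(x)-f(x+v_t)-f(x-v_t)\big)_+,$$
since both sides vanish if either ratio $f(x\pm v_t)/f(x)$ is at least one. Integrate over $x$ and sum over $j$. ∎

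### 2.3 A tapered Gaussian target

For the rest of this section, $f$ is the density of Algorithm 1. The next proof starts from the geometric-mean criterion of Altschuler & Tikhomirov (2026, Lemma 2.5). Squares of piecewise linear profiles also appear in Karingula & Lovett (2026).

**Lemma 2.3.** *If $\|v\|_2\le1$, then $D_f(v)\le\eta\|v\|_2^2/3$.*

*Proof.* Since $\psi$ is concave on the interval where it is positive and vanishes elsewhere, $\psi(s+a)\psi(s-a)\le\psi(s)^2$ for all $s,a$. For $f(x)>0$, put
$$R_i=\frac{\psi(x_i+v_i)\psi(x_i-v_i)}{\psi(x_i)^2}\in[0,1].$$
Then
$$f(x+v)+f(x-v)\ge2\sqrt{f(x+v)f(x-v)}=2^{1-\|v\|_2^2}f(x)\prod_iR_i\ge f(x)\Big(1-\sum_i(1-R_i)\Big).$$
With $Z=\int2^{-s^2}\psi(s)^2ds$, this gives
$$D_f(v)\le\frac1Z\sum_{i=1}^d\int2^{-s^2}\big[\psi(s)^2-\psi(s+v_i)\psi(s-v_i)\big]\,ds.$$
The bracket is nonnegative. It vanishes for $|s|\le L$, because $|v_i|\le1$ and $\psi=1$ on $[-L-1,L+1]$. So we may replace $2^{-s^2}$ by $2^{-L^2}=\eta/8$. By Cauchy–Schwarz, the integral of the bracket is
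$$\frac12\int\big(\psi(s+v_i)-\psi(s-v_i)\big)^2ds\le\frac12(2v_i)^2\int\psi'(s)^2ds=4v_i^2.$$
Finally, $Z\ge\int_{-1}^1(1-s^2\ln2)\,ds>3/2$. Thus $D_f(v)\le\frac23\cdot\frac\eta8\cdot4\|v\|_2^2$. ∎

### 2.4 Prefix sums

As in Aden-Ali (2026), we start the three walks with sum zero. Such couplings are known for symmetric unimodal laws (Rüschendorf & Uckelmann, 2002). We give an explicit sampler.

**Lemma 2.4.** *In $O(d)$ expected operations, one can sample three vectors that each have density $f$ and sum to zero.*

*Proof.* Treat the coordinates independently. Sample $S\sim\rho$ by rejection from the Gaussian density proportional to $2^{-s^2}$. The acceptance probability is bounded below because $Z>3/2$. Given $S$, draw $H_1$ and $H_2$ independently and uniformly from $(0,2^{-S^2})$ and $(0,\psi(S)^2)$. The triple $(S,H_1,H_2)$ has constant density on its support. Given $(H_1,H_2)$, the variable $S$ is therefore uniform on $(-R,R)$, where
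$$R=\min\big\{\sqrt{\log_2(1/H_1)},\ L+2-\sqrt{H_2}\big\}.$$
Fix unit vectors $u_1,u_2,u_3\in\mathbb R^3$ with sum zero, and let $\theta$ be an independent uniform point of the unit sphere in $\mathbb R^3$. Each $\langle\theta,u_j\rangle$ is uniform on $[-1,1]$. Hence the three numbers $R\langle\theta,u_j\rangle$ have density $\rho$ and sum to zero. ∎

*Proof of Theorem 1.1.* By Lemmas 2.2 and 2.4, $w_t=x_t^1+x_t^2+x_t^3$, and each summand lies in $[-L-2,L+2]^d$. This proves claim 1. Claim 2 follows from Lemmas 2.2 and 2.3.

For claim 3, let $\sigma^2=1/(2\ln2)$ and $G\sim\mathcal N(0,\sigma^2)$. Completing the square gives
$$\int e^{\lambda s}\rho(s)\,ds=e^{\sigma^2\lambda^2/2}\,\frac{\mathbb E\,\psi(G+\sigma^2\lambda)^2}{\mathbb E\,\psi(G)^2}\le e^{\sigma^2\lambda^2/2}.$$
The inequality holds because the superlevel sets of $\psi^2$ are centered intervals, whose Gaussian measure cannot increase under translation. Thus each $x_t^j$ is centered and $\sigma$-subgaussian. By Hölder's inequality, $w_t$ is $3\sigma$-subgaussian, and $3\sigma<2.55$.

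The ratios $f(x\pm v_t)/f(x)$ involve only the coordinates in $\operatorname{supp}v_t$, which gives the running time. ∎

## 3 Lazy steps

### 3.1 How often must a bounded walk be lazy?

Fix $T,k,\delta$ as in Theorem 1.2. Suppose an algorithm succeeds, with bound $K$ and probability at least $1-\delta$, on every oblivious sequence in $\mathbb R^2$. The constant input $e_1$ shows that $K\ge1$, since $k<T$. Put
$$n=\lfloor8K^2\rfloor+1\le9K^2.$$

**Proposition 3.1.** *We have $T<16^n(k+1)$.*

**Proposition 3.2.** *If $T\ge6n$, then $\delta\ge2^{-35n}$.*

Both proofs are in Appendix A. The first adapts the block argument of Kulkarni et al. (2024).

The second explains why Theorem 1.1 contains no concentration bound for the number of zeros. For every large $T$, any algorithm whose discrepancy is surely at most $K$ is lazy on more than half the steps of some input with probability at least $2^{-O(K^2)}$. Anonymous (2026, Proposition 3.2) proved a failure of concentration for their particular walk.

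*Proof of Theorem 1.2.* Run Algorithm 1 with $\eta=(k+1)\delta/T\le1/3$. By Markov's inequality, it has more than $k$ lazy steps with probability at most $\delta$. Its discrepancy is $O(\sqrt{\log(1/\eta)})$. Alternatively, signs with $\varepsilon_t\langle w_{t-1},v_t\rangle\le0$ give $\|w_t\|_2\le\sqrt T$. This proves the upper bound.

For the lower bound, restrict the inputs to the first two coordinates. By the two propositions, either $T<6n$ or $\log_2\frac{T}{(k+1)\delta}\le39n$. Since $n\le9K^2$, the claim follows. ∎

The dependence on $\eta$ in Theorems 1.1 and 1.3 is therefore optimal up to a constant. To see this, take $k=0$, $\delta=1/3$ and $T=\lfloor1/(3\eta)\rfloor$.

### 3.2 Can the correction be dropped?

One could try to remove lazy steps by omitting the Metropolis correction. The *unadjusted logistic walk* of Anonymous (2026) starts at $x_0\sim\mathcal N(0,\beta^2I/4)$ and sets $x_t=x_{t-1}+\varepsilon_tv_t$, where $\varepsilon_t\in\{-1,1\}$ and
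$$\Pr[\varepsilon_t=1\mid\text{past}]=\operatorname{sigmoid}\Big(-\frac{4\langle x_{t-1},v_t\rangle}{\beta^2-\|v_t\|_2^2}\Big).$$
Their Conjecture 4.1 predicts discrepancy $O(\sqrt{\log T})$ for this walk or a close relative. For the walk itself, the prediction fails.

**Proposition 3.3.** *Fix $\beta>1$ and $p<1$. There is $c>0$ such that, for every large $T$, some oblivious sequence of $T$ vectors in dimension $O(T)$ forces the unadjusted logistic walk to have $\max_{t\le T}\|w_t\|_\infty\ge c\sqrt T$ with probability at least $p$.*

See Appendix A for the proof. The constant $c$ may be extremely small, so there is no conflict with the experiments reported for that walk.

### 3.3 Parameter choice and numerical comparison

At $\eta=10^{-2}$, $10^{-3}$ and $10^{-6}$, Theorem 1.1 bounds the discrepancy by $15.4$, $16.9$ and $20.4$, for all time.

For $T=10^6$, $\delta=0.01$ and $\beta=4$, the guarantee for the adjusted logistic walk is about $32.6$, with a lazy-rate bound of about $0.16\%$. At that rate our bound is $16.6$. With $\eta=\delta/T$ our bound is $22.4$, and with probability at least $0.99$ there is no lazy step at all.

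## 4 Arbitrary norms

By Lemma 2.2, it suffices to find a density of small support whose defect is small in every direction of $\mathcal V$. We first extract a weakly translation-invariant density from the offline hypothesis, and then amplify it.

For a probability measure $\mu$ with translate $\mu+v$, define the *overlap*
$$\omega_\mu(v)=1-d_{\rm TV}(\mu,\mu+v)=\inf_g\int\big(g(x)+1-g(x+v)\big)\,d\mu(x),$$
where $g$ ranges over continuous functions $\mathbb R^d\to[0,1]$. The overlap is concave and weakly upper semicontinuous in $\mu$, and convolution cannot decrease it. For a density $f$ it equals $\int\min\{f(x),f(x+v)\}\,dx$, and likewise for a mass function.

### 4.1 From offline colorings to overlap

Smirnov & Vershynin (2026), Guo et al. (2026) and Karingula & Lovett (2026) turn overlap into colorings. We need the converse. The passage from a spectral radius to an almost invariant function is in the spirit of Kesten (1959).

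**Lemma 4.1.** *Under the hypothesis of Theorem 1.3, some density $f$ supported on $\{\|x\|\le2M\}$ has $\omega_f(v)\ge1/200$ for all $v\in\mathcal V$.*

*Proof.* Let $B=\{\|x\|\le M\}$. Fix a finite set $F\subseteq\mathcal V$ and a distribution $\nu$ on $F$. Let $p_n$ be the probability that a random walk from $0$ stays in $B$ for $n$ steps, when its steps are independent samples from $\nu$ with independent fair signs.

Draw $2n$ independent samples from $\nu$. Count the ways to select $n$ of them and sign them so that the resulting subsequence has all prefix sums in $B$. The expected count is $\binom{2n}{n}2^np_n$. The count is always at least one: apply the hypothesis and keep the first $n$ nonzero coefficients. Hence $p_n\ge8^{-n}$.

Let $\Gamma$ be the countable set of integer combinations of $F$ that lie in $B$. Extend functions in $\ell^2(\Gamma)$ by zero, and define
$$P\phi(x)=\tfrac12\mathbb E_{v\sim\nu}[\phi(x+v)+\phi(x-v)]\qquad(x\in\Gamma).$$
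The function $P^n\mathbf 1_{\{0\}}$ has sum $p_n$ and is supported on at most $(2n+1)^{|F|}$ points. By Cauchy–Schwarz, $p_n\le(2n+1)^{|F|/2}\|P\|_{\rm op}^n$. Letting $n\to\infty$ gives $\|P\|_{\rm op}\ge1/8$.

Since $P$ is self-adjoint with nonnegative entries, some nonnegative unit vector $\phi$ satisfies
$$\mathbb E_{v\sim\nu}\sum_x\phi(x)\phi(x+v)=\langle\phi,P\phi\rangle\ge1/10.$$
Let $\mu$ have mass function $\phi^2$. Writing each product as a minimum times a maximum and applying Cauchy–Schwarz gives $(\sum_x\phi(x)\phi(x+v))^2\le2\omega_\mu(v)$. By Jensen's inequality, $\mathbb E_{v\sim\nu}\,\omega_\mu(v)\ge1/200$.

The probability measures on $B$ form a weakly compact convex set. The payoff $\mathbb E_{v\sim\nu}\,\omega_\mu(v)$ is concave and upper semicontinuous in $\mu$, and linear in $\nu$. The minimax theorem (Sion, 1958) therefore lets us exchange $\min_\nu$ and $\max_\mu$. So a single $\mu$ has $\omega_\mu(v)\ge1/200$ for all $v\in F$.

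Thus the closed sets $\{\mu:\omega_\mu(v)\ge1/200\}$, for $v\in\mathcal V$, have the finite intersection property. Take a measure in their intersection and convolve it with the uniform distribution on $B$. ∎

### 4.2 From overlap to exponentially small defect

The next lemma enlarges the support by a factor of order $r$ and makes the defect exponentially small in $r^2$. It uses the extraction of a Bernoulli part, a device from local limit theory (McDonald, 1979).

**Lemma 4.2.** *Let $r\ge1$ be an integer, let $\omega>0$, and put $m=\lceil24r^2/\omega\rceil$. Let $X_1,\dots,X_m$ be independent with density $f$, and let $g$ be the density of $Y=(X_1+\dots+X_m)/r$. Then $D_g(v)\le e^{-3r^2}$ for every $v$ with $\omega_f(v)\ge\omega$.*

*Proof.* We first show that for $N\ge12r^2$ and every integer $j$,
$$\binom Nj\le\binom N{j+r}+\binom N{j-r}.\tag{1}$$
If $|j-N/2|\ge r/2$, then one of $j\pm r$ is at least as close to $N/2$ as $j$ is, and (1) follows. Otherwise, all indices from $j-r$ to $j+r$ lie within $3r/2$ of $N/2$. In this range the ratio of consecutive binomial coefficients, in either order, is at least $\frac{N-3r}{N+3r}\ge1-\frac{6r}N$. Each term on the right of (1) is then at least $(1-6r^2/N)\binom Nj\ge\frac12\binom Nj$.

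Put $q(x)=\min\{f(x),f(x+v)\}$, so that $f(x)\ge\frac12(q(x)+q(x-v))$. We may therefore sample each $X_i$ as follows. With probability $\omega_f(v)$, it is a sample from $q/\omega_f(v)$ plus $v$ times an independent fair bit. Otherwise it is a sample from the normalized remainder of $f$.

Let $N$ count the indices of the first kind. It is binomial with mean at least $24r^2$, so the Chernoff bound gives $\Pr[N<12r^2]\le e^{-3r^2}$.

Condition on everything except the fair bits. Then $Y=z+(J/r)v$, with $z$ fixed and $J\sim\operatorname{Bin}(N,1/2)$. Shifting $J$ by $r$ shifts $Y$ by $v$. Applying (1) when $N\ge12r^2$ and averaging, we obtain for every Borel set $S$
$$\Pr[Y\in S]-\Pr[Y\in S+v]-\Pr[Y\in S-v]\le e^{-3r^2}.$$
For $S=\{x:g(x)>g(x+v)+g(x-v)\}$, the left side equals $D_g(v)$. ∎

*Proof of Theorem 1.3.* Apply Lemma 4.2 to the density from Lemma 4.1, with $\omega=1/200$ and $r=\lceil\sqrt{\ln(3/\eta)/3}\,\rceil$. Then $m=4800r^2$. The density $g$ is supported on $\{\|x\|\le9600Mr\}$, and $D_g(v)\le\eta/3$ for all $v\in\mathcal V$. Run step 3 of Algorithm 1 with $g$, starting from three independent samples. Lemma 2.2 gives $\Pr[\varepsilon_t=0]\le\eta$ and $\|w_t\|\le6\cdot9600Mr$. ∎

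## 5 Conclusion

Once lazy steps are allowed at rate $\eta$, the optimal discrepancy is $\Theta(\sqrt{\log(1/\eta)})$, and a linear-time walk attains it on infinite streams. The familiar $\sqrt{\log T}$ bound is this law at $\eta\approx1/T$. In every norm, the same factor suffices to pass from offline half colorings to online colorings with lazy rate $\eta$.

Two questions remain open here: the sharp constant in Theorem 1.2, and the class of norms for which Theorem 1.3 can be made efficient.

## A Proofs of Section 3

### A.1 Proof of Proposition 3.1

Suppose $T\ge16^n(k+1)$. Since $8n\le8^n$, there is room for $8\cdot2^n(k+1)$ blocks of length $n$. Pad the rest of the input arbitrarily.

In each block, draw fresh fair signs $s_1,\dots,s_n$ and set $y_0=0$. The $i$th input is a unit vector $u_i\perp y_{i-1}$, chosen by a fixed rule, and $y_i=y_{i-1}+s_iu_i$. Thus $\|y_n\|_2^2=n$.

Call step $i$ *matched* if its coefficient equals $s_i$, or if its coefficient is zero and $s_i=1$. The sign $s_i$ is independent of everything that determines this coefficient and the earlier matches. So matches are independent fair coin flips, and the number of fully matched blocks is binomial with mean $8(k+1)$. By Chebyshev's inequality, this number exceeds $k$ with probability at least $1-8/49>1/2$.

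In a successful run, any two prefix sums are within Euclidean distance $2\sqrt2K<\sqrt n$. Hence every fully matched block of a successful run contains a lazy step. The algorithm therefore fails with probability greater than $1/2$ on this random input, and so also on some fixed input. This contradicts $\delta\le1/3$. ∎

### A.2 Proof of Proposition 3.2

Let $b=\lfloor T/(6n)\rfloor\ge T/(12n)$. We build a deterministic input in phases. Before each phase we have an event $E$, determined by the coefficients so far, on which the current prefix sum equals a fixed vector $y$. Initially $E$ is the sure event and $y=0$.

Take a unit vector $v\perp y$ and consider appending $b$ copies of it. Let $J_i$ be the sum of the first $i$ new coefficients, with $J_0=0$. There are two cases.

- *Moving phase.* If $\Pr[J_i\ne0\mid E]\ge1/16$ for some $i\le b$, append exactly $i$ copies and intersect $E$ with $\{J_i\ne0\}$.
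- *Idle phase.* Otherwise, the $i$th new coefficient is nonzero with conditional probability at most $1/8$, because this requires $J_{i-1}\ne0$ or $J_i\ne0$. By Markov's inequality, at least $3b/4$ of the new coefficients vanish with conditional probability at least $1/2$. Append all $b$ copies and intersect $E$ with this event.

In either case, let $J$ be the sum of the phase's coefficients, clipped to $[-n,n]$. Since $\sum_{j\in\mathbb Z}2^{-|j|-2}<1$, some $j$ has $\Pr[J=j\mid E]\ge2^{-|j|-2}$. Intersect $E$ with $\{J=j\}$.

On the new event, the squared Euclidean norm of the prefix sum has grown by at least $j^2\ge|j|$. If $|j|<n$, the prefix sum equals the fixed vector $y+jv$. In a moving phase, $j\ne0$.

Stop as soon as the sum of the values $|j|$ reaches $n$, or the number of idle phases exceeds $4k/(3b)$. In the first case the prefix sum has squared Euclidean norm at least $n>2K^2$, so its $\ell_\infty$ norm exceeds $K$. In the second case there are more than $k$ lazy steps. Either way, the algorithm fails on $E$.

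There are at most $n$ moving phases and at most $4k/(3b)+1\le8n+1$ idle phases. Even allowing $b$ steps for every phase, the length is at most $(n+1)b+4k/3\le T$. So the construction fits within the horizon and can be padded to length $T$. The values $|j|$ sum to at most $2n$. Therefore
$$\delta\ge\Pr[E]\ge2^{-6n}\cdot2^{-3(8n+1)}\cdot2^{-2n}\ge2^{-35n}.\qquad∎$$

### A.3 Proof of Proposition 3.3

We first find a finite cycle of one-dimensional moves with a positive bias. We then repeat the cycle on fresh coordinates so that the bias accumulates in one shared coordinate.

For $u\in\{1/2,1/4\}$ and $h\in[0,1/4]$, put $\sigma_u^2=(\beta^2-u^2)/4$. A *$(u,h)$-move* sends $y\in\mathbb R$ to $y+u$ with probability $\operatorname{sigmoid}(-u(y-h)/\sigma_u^2)$, and to $y-u$ otherwise.

**Lemma A.1.** *There is a finite sequence of moves $(u_i,h_i)_{i\le n}$ such that, starting from $y_0\sim\mathcal N(0,\beta^2/4)$, the variable $W=-\sum_{i=1}^nh_i(y_i-y_{i-1})$ has positive mean.*

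*Proof.* Let $\phi_u(s)=e^{-s^2/(2\sigma_u^2)}$ and $\Theta_u(a)=\sum_{j\in\mathbb Z}\phi_u(a+ju)$. Given $y_0$, repeated $(u,h)$-moves form an irreducible chain on $y_0+u\mathbb Z$. The chain is reversible for the summable weights
$$\phi_u(y-h+u/2)+\phi_u(y-h-u/2),$$
because the flow between $y$ and $y+u$ is $\phi_u(y-h+u/2)$ in both directions. This is the mixture identity of Anonymous (2026, Lemma 2.1).

A stationary sample is $\zeta\pm u/2$ with a fair sign, where $\zeta\in y_0+u/2+u\mathbb Z$ has weights $\phi_u(\zeta-h)$. The stationary mean, averaged over $y_0$, is therefore
$$m_u(h)=h+\sigma_u^2G_u'(h),\qquad G_u(h)=\mathbb E\log\Theta_u(y_0+u/2-h).$$
The function $G_u$ is smooth and has period $u$.

As $|y|\to\infty$, a move heads toward the origin with probability tending to one, uniformly in $(u,h)$. Hence $\mathbb E[e^{|y_{i+1}|}\mid y_i]\le\kappa e^{|y_i|}+C$ for some $\kappa<1$ and $C$, so the $y_i$ are uniformly integrable. Now suppose we repeat the $(u,h)$-move after any finite sequence of moves that stays in $y_0+u\mathbb Z$. By the ergodic theorem for positive recurrent chains and uniform integrability, the Cesàro averages of $\mathbb Ey_i$ converge to $m_u(h)$.

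Fix $N$, and let $g_l=\min\{l,2N-l\}/(4N)$ for $0\le l\le2N$. Run stages $l=0,\dots,2N-1$. Stage $l$ repeats the $(1/2,g_l)$-move if $l<N$, and the $(1/4,g_l)$-move if $l\ge N$. Let $Y_l$ be the position at the end of stage $l$. By the Cesàro convergence, we can choose deterministic stage lengths, one after another, so that
$$\mathbb EY_l\ge m_{1/2}(g_l)-\tfrac1N\quad(l<N),\qquad\mathbb EY_l\le m_{1/4}(g_l)+\tfrac1N\quad(l\ge N).$$
Since $g_0=g_{2N}=0$, summation by parts gives $W=\sum_{l=0}^{2N-1}(g_{l+1}-g_l)Y_l$. Consequently,
$$\liminf_{N\to\infty}\mathbb EW\ge\int_0^{1/4}\big(m_{1/2}(h)-m_{1/4}(h)\big)\,dh=\sigma_{1/2}^2\,\mathbb E\log\frac{\Theta_{1/2}(y_0)}{\Theta_{1/2}(y_0+1/4)},$$
where $G_{1/4}$ contributes nothing because it has period $1/4$.

Let $q$ be the periodic density of $y_0$ modulo $1/2$. The last expectation equals
$$\frac12\int_0^{1/2}\big(q(a)-q(a+\tfrac14)\big)\log\frac{\Theta_{1/2}(a)}{\Theta_{1/2}(a+\frac14)}\,da.$$
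Both $q$ and $\Theta_{1/2}$ are periodized centered Gaussians. By Poisson summation and the Jacobi triple product, each is a positive multiple of
$$\prod_{j\ge1}\big(1+2\lambda^{2j-1}\cos4\pi a+\lambda^{4j-2}\big)$$
for some $\lambda\in(0,1)$. So both are strictly increasing functions of $\cos4\pi a$. The shift by $1/4$ negates this cosine, so the integrand is positive almost everywhere. Any sufficiently large $N$ proves the lemma. ∎

*Proof of Proposition 3.3.* Fix the moves from Lemma A.1. Put $\gamma=\mathbb EW/2$ and $\tau_l=\sqrt{\gamma l}$. The input consists of rounds $l=l_0,l_0+1,\dots$, where $l_0$ is a large constant. Round $l$ uses a fresh coordinate $e_l$ and the shared coordinate $e_0$, and presents the vectors
$$u_i\big(e_l-(h_i/\tau_l)e_0\big),\qquad i=1,\dots,n.$$
These have norm at most one once $\tau_l\ge1$.

Let $z_l$ be the shared coordinate of the state at the start of round $l$. Let $\mathcal F_l$ be generated by $z_{l_0}$ and all earlier signs. During the round, the fresh coordinate follows a path $y_0,\dots,y_n$, where $y_0\sim\mathcal N(0,\beta^2/4)$ is independent of $\mathcal F_l$. We have
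$$z_{l+1}=z_l+W_l/\tau_l,\qquad W_l=-\sum_ih_i(y_i-y_{i-1}),\qquad|W_l|\le n.$$

The $i$th vector has squared norm $u_i^2(1+h_i^2/\tau_l^2)$. Its inner product with the state is $u_i(y_{i-1}-h_iz/\tau_l)$, where the current shared coordinate $z$ satisfies $|z-z_l|\le n/\tau_l$. As $\tau_l\to\infty$ and $z_l/\tau_l\to1$, the probability of each of the $2^n$ sign patterns thus tends to its value in Lemma A.1, by dominated convergence over $y_0$. Hence there is $\alpha\in(0,1/2)$ such that, for all large $l$,
$$|z_l-\tau_l|\le\alpha\tau_l\quad\Longrightarrow\quad\mathbb E[W_l\mid\mathcal F_l]\ge\gamma.\tag{2}$$

Consider the martingale
$$S_j=\sum_{l_0\le l<j}\frac{W_l-\mathbb E[W_l\mid\mathcal F_l]}{\tau_l}.$$
Its increments are bounded by $2n/\tau_l$, and the squares of these bounds sum to $O(\log j)$. Conditionally on $z_{l_0}$, the maximal Azuma inequality gives
$$\Pr\Big[\max_{l_0\le i\le j}|S_i|>\alpha\tau_j/4\Big]\le2e^{-\Omega(j/\log j)},$$
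with constants independent of $l_0$. Choose $l_0$ so large that (2) holds for all $l\ge l_0$, these probabilities sum over $j\ge l_0$ to at most $1/2$, and $(n+\gamma)/\tau_{l_0}\le\alpha\tau_{l_0}/2$.

Write $\Delta_l=z_l-\tau_l$. With probability at least some $p_0>0$, independent of the number of rounds, we have $\Delta_{l_0}\in[0,1]$ and none of the martingale deviations occurs. We claim that on this event $\Delta_j\ge-\alpha\tau_j$ for all $j\ge l_0$.

Suppose not. Let $j$ be the first violation, and let $i<j$ be the last index with $\Delta_i\ge0$. Since $\tau_{l+1}-\tau_l\le\gamma/\tau_l$ for every $l$,
$$\Delta_{i+1}\ge-(n+\gamma)/\tau_i\ge-\alpha\tau_j/2.$$
For $i<l<j$ we have $-\alpha\tau_l\le\Delta_l<0$, so (2) gives $\Delta_{l+1}-\Delta_l\ge S_{l+1}-S_l$. Thus
$$\Delta_j\ge\Delta_{i+1}+S_j-S_{i+1}\ge-\alpha\tau_j,$$
a contradiction.

So, with probability at least $p_0$, the shared coordinate of the prefix sum satisfies
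$$z_j-z_{l_0}\ge\tfrac12\sqrt{\gamma j}-\tau_{l_0}-1\qquad\text{for all }j\ge l_0.$$
Finally, choose a constant $Q$ with $(1-p_0)^Q\le1-p$. Run $Q$ copies of the construction in succession on disjoint coordinates, with $\lfloor T/(Qn)\rfloor$ rounds each, and pad with zero vectors. The copies evolve independently. With probability at least $p$, one of them produces a coordinate of size $\Omega(\sqrt T)$. ∎
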